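# Structured Pruning Is Universal at the Optimal Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured pruning deletes whole neurons or channels and leaves a dense network behind. Existing lower bounds, proved for one hidden layer, suggest that it is exponentially weaker than deleting individual weights. We show that this is not so in deep networks. A Gaussian ReLU network of depth $2L$ and width $O((n^2+\log L)\log(nL/\varepsilon))$, with random biases in its first layer, can approximate every normalized network of depth $L$ and width $n$ to accuracy $\varepsilon$ by deleting neurons alone. For small $\varepsilon$ and $\log L\le n^2$, we prove that this number of neurons is optimal up to a constant factor. Without biases, the same conclusion holds after adding $d^2\operatorname{polylog}(d/\varepsilon)$ neurons, where $d$ is the input dimension. The main tool is an optimal random subset sum theorem: $O(D\log(D/\varepsilon))$ random vectors in $\mathbb R^D$ suffice to approximate all targets in a ball, even when the vectors are rank-one matrices.

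## 1. Introduction

Pruning a neural network means choosing a binary mask. In structured pruning, each bit of the mask controls all the outgoing weights of a neuron, and the pruned network has the form

$$g_S(x)=W_kS_{k-1}\,\sigma\big(W_{k-1}\cdots S_1\,\sigma(W_1x)\big),\tag{1}$$

where $\sigma$ is the ReLU and the $S_l$ are diagonal matrices with entries in $\{0,1\}$. Such masks are attractive because $g_S$ can be stored and evaluated as a narrower dense network.

Deleu & Bengio (2021) search for these masks with adaptive proximal methods and group penalties. On BERT they retain 48% of the parameters, and they note that unstructured pruning reaches the same performance with about 3%. This raises a question that does not depend on the optimizer: how much is lost by deleting only whole groups?

The standard way to measure the power of a family of masks is to freeze random weights, so that the mask does all the work. For unstructured masks the answer is known. A random network that is twice as deep as a target, and wider by a logarithmic factor, can be pruned to approximate it (Pensia et al., 2020). For the masks in (1), the known results are negative. With one hidden layer, they are no stronger than random features (Malach et al., 2020), and a single neuron already requires width $\Omega(d/\varepsilon)$ (Ferré et al., 2026).

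In this paper, we show that depth removes both obstacles, and we determine the cost of structure. Approximating all networks of depth $L$ and width $n$ takes on the order of $Ln^2\log(nL/\varepsilon)$ neurons. This is also the order of the number of weights used by unstructured pruning. A bit that deletes a neuron is therefore worth as much as a bit that deletes a weight, and structure costs a factor $n$ in width. The results at optimal width assert that a mask exists. At polynomial width, we also give an efficient way to find one.

## 2. Related work

**Pruning random networks.** Ramanujan et al. (2020) conjectured that large random networks contain accurate subnetworks, a statement now called the strong lottery ticket hypothesis. Malach et al. (2020) proved it for weight pruning at polynomial width. Orseau et al. (2020) and Pensia et al. (2020) reduced the dependence on $1/\varepsilon$ to a logarithm. We follow the latter in using two random layers and subset sums for each target layer.

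**Structured masks.** Malach et al. (2020) also related neuron pruning with one hidden layer to random features, which cannot efficiently approximate a ReLU neuron (Yehudai & Shamir, 2019). The $\Omega(d/\varepsilon)$ bound of Ferré et al. (2026) concerns one hidden layer with output weights bounded away from zero. The closest positive result is due to da Cunha et al. (2023), who use multidimensional subset sums to find structured tickets in polynomially overparameterized convolutional networks. Their masks also zero out blocks inside surviving filters, so they are not of the form (1). Giannou et al. (2023) express a target matrix as a combination of random rank-one matrices, as we do, but with real-valued normalization parameters as coefficients. To our knowledge, no earlier result achieves polylogarithmic dependence on $1/\varepsilon$ with the masks (1).

**Random subset sums.** Lueker (1998) showed that $O(\log(1/\varepsilon))$ random numbers suffice in dimension one. For Gaussian vectors in dimension $D$, Becchetti et al. (2022) cover a cube with $O(D^3\log(1/\varepsilon)\log(D/\varepsilon))$ vectors, and Turner et al. (2020) give sharp bounds for signed sums near the origin. We know of no earlier bound that is nearly linear in $D$, holds for all targets at once, and covers rank-one matrices. Fourier analysis of signed sums appears in Hoberg & Rothvoss (2019) and Borst et al. (2023). We combine it with the classical principle that a band-limited function which is very small on an interval is also small far from it (see Kovrijkine, 2001).

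## 3. Structured pruning of random networks

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The depth of a network is its number of weight matrices. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\varepsilon,\delta\in(0,1/2]$.

### 3.1. Universal networks

Fix $d\le n$ and $L\ge1$. Let $\mathcal T$ be the class of *targets*

$$f(x)=T_L\,\sigma(T_{L-1}\cdots\sigma(T_1x)),\qquad \|T_l\|\le1,$$

where $T_1\in\mathbb R^{n\times d}$ and the other matrices are $n\times n$. Narrower networks are included by padding with zeros.

**Definition 1.** A network $g$ is *$\varepsilon$-universal* if, for every $f\in\mathcal T$, deleting some hidden neurons of $g$ gives a network $g_S$ with
$$\sup_{\|x\|\le1}\|g_S(x)-f(x)\|\le\varepsilon.$$

All weights between surviving neurons are kept, and none is modified. We call a network *Gaussian* if its weights are independent $\mathcal N(0,1)$ variables. By homogeneity, other layerwise variances multiply all subnetworks by one common constant.

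### 3.2. Narrow cones

For a unit vector $a\in\mathbb R^q$ with $q\ge2$, let

$$\mathcal K(a,\theta)=\{ta+r:\ t\ge0,\ r\perp a,\ \|r\|\le\theta t\}.$$

We call this cone *narrow* if $\theta\le1/\sqrt{q-1}$. A constant fraction of random neurons are linear on a narrow cone. Indeed, let $w\sim\mathcal N(0,I_q)$, and let $w^\perp$ be its component orthogonal to $a$. The Gaussian tail function $\bar\Phi$ is convex and decreasing on $[0,\infty)$, so

$$\mathbb P\big(\langle w,y\rangle\ge0\text{ for all }y\in\mathcal K(a,\theta)\big)\ \ge\ \mathbb E\,\bar\Phi(\theta\|w^\perp\|)\ \ge\ \bar\Phi(1)>0.15.\tag{2}$$

## 4. Universality of neuron pruning

We begin with networks that have biases in their first layer.

**Theorem 1 (Optimal overparameterization).** *Let $g$ be a Gaussian network of depth $2L$ and hidden width $N$, with independent $\mathcal N(0,d)$ biases in its first layer and no other biases. If*

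$$N\ge C\big(n^2+\log(L/\delta)\big)\log(nL/\varepsilon),\tag{3}$$

*then $g$ is $\varepsilon$-universal with probability at least $1-\delta$.*

Up to a common factor, this first layer has weights of variance $1/d$ and biases of variance one. The proof, in Appendix B.1, uses only $n+1$ neurons in each even hidden layer. One of them carries a large value that keeps the activations in a narrow cone.

Without biases, every neuron of the first layer has a kink through the origin. We let the network distort its input, and then prune later layers so that they undo the distortion.

**Theorem 2 (Networks without biases).** *Let $\lambda=\log(2d/\varepsilon)$. There is an integer $\Delta\le C\lambda^5$ with the following property. Let $g$ be a Gaussian network of depth $\Delta+2L$ without biases. Suppose that its first $\Delta$ hidden layers have width at least $Cd^2\lambda^7\log(1/\delta)$, and that the others have width (3). Then $g$ is $\varepsilon$-universal with probability at least $1-\delta$.*

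The proof is in Appendix B.2. The mask on the first $\Delta$ layers does not depend on the target. We have not optimized the exponents of $\lambda$, and the constant in this part of the construction is very large.

The next result, proved in Appendix B.3, shows that no choice of weights does better.

**Theorem 3 (Lower bound).** *Let $d\ge2$, $n\ge4$, $L\ge2$ and $\varepsilon\le(nL)^{-6}$. Every $\varepsilon$-universal network, whatever its architecture and weights, has at least $c\,Ln^2\log(nL/\varepsilon)$ hidden neurons.*

In this range, for fixed $\delta$ and $\log L\le n^2$, the number of neurons is optimal up to a constant in Theorem 1. In Theorem 2, it is optimal up to a constant and an additive term $d^2\operatorname{polylog}(d/\varepsilon)$.

The argument also covers channel pruning. Consider convolutions with stride one, zero padding, and $\kappa$ kernel offsets that include $0$. Inputs have $d$ channels, and each pixel lies in the unit ball. Targets have $L$ such layers with $n$ channels, and their matrices $T_l^o$ at the offsets $o$ satisfy $\sum_o\|T_l^o\|\le1$.

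**Corollary 1 (Channel pruning).** *Let $g$ consist of $L$ pairs of layers. Each pair is a $1\times1$ convolution with $N$ channels, followed by a convolution with $\kappa$ offsets and $n+1$ channels ($n$ at the output). Draw weights and biases as in Theorem 1, and let*
$$N\ge C\big(\kappa n^2+\log(L/\delta)\big)\log(\kappa nL/\varepsilon).$$
*With probability at least $1-\delta$, every target can be approximated within $\varepsilon$, at every pixel of every input, by deleting channels of $g$.*

At polynomial width, a mask can be computed by one projected gradient step followed by randomized rounding. Appendix C gives the procedure and its analysis.

**Proposition 1 (Efficient masks).** *Fix $f\in\mathcal T$. Let $g$ be a Gaussian network without biases, of depth $2L$ and width $N\ge Cn^3L^2\varepsilon^{-2}\log^2(nL/\varepsilon)$. With $O(LNn^2)$ operations one can sample a mask $S$ such that, with probability at least $9/10$,*
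$$\|\Gamma g_S(x)-f(x)\|\le\varepsilon\|x\|\quad\text{for all }x.$$
*The scalar $\Gamma$ depends only on $n,L,N$ and $\varepsilon$.*

## 5. Subset sum analysis

A neuron in its linear regime, with incoming weights $w$ and outgoing weights $v$, contributes the matrix $vw^\top$. Choosing neurons is thus a subset sum problem in dimension about $n^2$. Its summands have dependent entries and no density, so we work under an assumption on one-dimensional projections only.

**Assumption 1.** For some $K\ge1$ and $b\in(0,1/2]$, the random vector $X\in\mathbb R^D$ satisfies:

1. **Light tails.** $\mathbb E\,e^{\langle u,X\rangle}\le e^{K^2\|u\|^2}$ whenever $\|u\|\le1/K$.
2. **Non-lattice projections.** $\mathbb E\,|\cos\langle u,X\rangle|\le e^{-b\min(1,\|u\|^2)}$ for all $u$.

**Theorem 4 (Random subset sums).** *Let $X_1,\dots,X_N$ be independent copies of a vector satisfying Assumption 1. There is a constant $C$, depending only on $K$ and $b$, such that if*
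$$N\ge C\big(D+\log(1/\delta)\big)\log(D/\varepsilon),$$
*then the following holds with probability at least $1-\delta$. For every $y$ with $\|y\|\le KD$, there is $S\subseteq\{1,\dots,N\}$ with $\|\sum_{j\in S}X_j-y\|\le\varepsilon$.*

Comparing volumes shows that $2^N\ge(KD/\varepsilon)^D$ is necessary. The theorem is therefore optimal up to a constant for all $D$ and $\varepsilon$, as long as $\delta\ge e^{-D}$.

The proof is in Appendix A.1. After slight smoothing, the law of a random signed sum is exponentially close to a function with small high-order derivatives. A gap among the sums would make this function tiny on one small ball. Interpolation would then make it too small on the entire region that carries the probability mass.

**Corollary 2 (Programming a layer).** *Let $\mathcal K\subset\mathbb R^q$ be a narrow cone. Let $w_j\sim\mathcal N(0,I_q)$ and $v_j\sim\mathcal N(0,I_p)$, for $j\le N$, be independent, with*
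$$N\ge C\big(pq+\log(1/\delta)\big)\log(pq/\varepsilon).$$
*With probability at least $1-\delta$, for every $M\in\mathbb R^{p\times q}$ with $\|M\|_F\le100pq$, there are a set $S$ and a matrix $\widetilde M$ such that $\|\widetilde M-M\|_F\le\varepsilon$ and*
$$\sum_{j\in S}v_j\,\sigma(\langle w_j,y\rangle)=\widetilde My\quad\text{for all }y\in\mathcal K.$$

## 6. Conclusion

Deleting whole neurons from a deep random network is enough to approximate every normalized network of a given size. The number of neurons required is, up to a constant, the number of bits needed to describe the target. The exponential gaps known for one hidden layer thus give way to a quadratic gap in width.

These results concern the masks that exist, and they do not show that proximal training finds them. It remains open whether masks can be found efficiently at the optimal width, and whether the additional depth in Theorem 2 can be made constant.

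## A. Proofs of the subset sum results

### A.1. Random subset sums

*Proof of Theorem 4.* It suffices to treat $N=\lceil C_1D\log(D/\varepsilon)\rceil\ge D$ with failure probability $e^{-D}$. The general case follows by trying $\lceil\log(1/\delta)/D\rceil$ disjoint batches. In this proof, constants may depend on $K$ and $b$.

Let $s_j$ be independent uniform signs and let $Z\sim\mathcal N(0,I_D)$. Set $\eta=\varepsilon/\sqrt N$ and $\rho=24K\sqrt{ND}$. Conditionally on the $X_j$, let $\varphi$ be the density of $\sum_js_jX_j+\eta Z$. Its Fourier transform is

$$\widehat\varphi(u)=e^{-\eta^2\|u\|^2/2}\prod_j\cos\langle u,X_j\rangle.$$

**A point of large density.** For a unit vector $v$, Chernoff's bound with $u=v\sqrt{D/N}/K$ gives
$$\mathbb P\Big(\big\langle v,\textstyle\sum_jX_j\big\rangle\ge6K\sqrt{ND}\Big)\le e^{-5D}.$$
The sphere has a $1/2$-net of size at most $5^D$, so $\mathbb P(\|\sum_jX_j\|>\rho/2)\le e^{-3D}$. The same bound holds for $\sum_js_jX_j$. By Markov's inequality, outside an event of probability $3e^{-3D}$,

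$$\Big\|\sum_jX_j\Big\|\le\frac\rho2\qquad\text{and}\qquad\mathbb P_s\Big(\Big\|\sum_js_jX_j\Big\|\le\frac\rho2\Big)\ge\frac12.\tag{4}$$

Since $\mathbb P(\eta\|Z\|\le\rho/2)\ge1/2$, the density $\varphi$ then has mass at least $1/4$ in the ball of radius $\rho$. This ball has volume at most $(2\pi e\rho^2/D)^{D/2}$. Hence, for a constant $A$, there is a point $z'$ with

$$\|z'\|\le\rho,\qquad\varphi(z')\ge(AN)^{-D/2}.\tag{5}$$

**Low and high frequencies.** Let $k$ be an even multiple of $D$, to be fixed below, and define

$$I_1=\frac1{(2\pi)^D}\int_{\|u\|>1}|\widehat\varphi(u)|\,du,\qquad I_2=\frac1{(2\pi)^D}\int_{\|u\|\le1}\|u\|^k|\widehat\varphi(u)|\,du.$$

By independence and Assumption 1, $\mathbb E\prod_j|\cos\langle u,X_j\rangle|\le e^{-bN\min(1,\|u\|^2)}$. Thus $\mathbb EI_1\le\eta^{-D}e^{-bN}$. Since $\mathbb E\|Z\|^k=D(D+2)\cdots(D+k-2)\le(2k)^{k/2}$, we also have

$$\mathbb EI_2\le\frac1{(2\pi)^D}\int\|u\|^ke^{-bN\|u\|^2}du\le(bN)^{-D/2}\Big(\frac k{bN}\Big)^{k/2}.$$

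Outside an event of probability $2e^{-3D}$, both integrals are at most $e^{3D}$ times these bounds. The total failure probability is at most $5e^{-3D}\le e^{-D}$. The rest of the argument is deterministic.

Using $k!\ge(k/e)^k$, we get for a constant $A'$

$$\frac{(2\rho)^k}{k!}I_2\le e^{3D}(bN)^{-D/2}\Big(\frac{A'D}k\Big)^{k/2}\le\frac12(AN)^{-D/2}.\tag{6}$$

The last inequality holds once $k/D$ is a large enough constant, and this fixes $k$ independently of $C_1$.

Let $\varphi_0$ be the inverse Fourier transform of $\widehat\varphi\,\mathbf 1_{\|u\|\le1}$. It is real, it satisfies $|\varphi-\varphi_0|\le I_1$, and its $k$-th derivative in any unit direction is at most $I_2$ in absolute value.

**Excluding a gap.** Suppose that $\|y\|\le KD$ and that no subset sum is within $\varepsilon$ of $y$. Put $z=2y-\sum_jX_j$, so that $\|z\|\le\rho$ by (4). No signed sum is within $2\varepsilon$ of $z$. On the ball of radius $\varepsilon$ around $z$, we therefore have $\varphi\le\eta^{-D}e^{-N/2}$, and hence
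$$|\varphi_0|\le2e^{3D}\eta^{-D}e^{-bN}.$$

Restrict $\varphi_0$ to a ray from $z$ through $z'$, and interpolate it at the $k$ points at distances $0,\varepsilon/k,\dots,(k-1)\varepsilon/k$ from $z$. Each node is within $2\rho$ of $z'$. The absolute values of the Lagrange basis polynomials at $z'$ thus sum to at most $(2\rho k/\varepsilon)^k$. The interpolation error at $z'$ is at most the left side of (6). Together with (5), this gives

$$\frac12(AN)^{-D/2}\le3e^{3D}\Big(\frac{2\rho k}\varepsilon\Big)^k\eta^{-D}e^{-bN}.$$

Since $k=O(D)$ and $D\le N$, taking logarithms yields $N\le C_2D\log(N/\varepsilon)$, with $C_2$ independent of $C_1$. This is false when $C_1$ is large enough. ∎

### A.2. Programming a layer

*Proof of Corollary 2.* Let $\mathcal A$ be the set of vectors $w$ with $\langle w,y\rangle\ge0$ on $\mathcal K$. By (2), $\mathbb P(w\in\mathcal A)\ge1/10$. We verify Assumption 1 for $X=\mathbf 1_{w\in\mathcal A}\,vw^\top$, with $D=pq$.

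For $\|U\|_F\le1/2$, integrating first over $v$ gives

$$\mathbb E\,e^{\langle U,X\rangle}\le\mathbb E\,e^{\|Uw\|^2/2}=\det(I-U^\top U)^{-1/2}\le e^{\|U\|_F^2}.\tag{7}$$

So the first condition holds with $K=100$.

For $U\ne0$ and $\mu>0$, we have $\mathbb E\,e^{-\mu\|Uw\|^2/2}\le(1+\mu\|U\|_F^2)^{-1/2}$. Markov's inequality with $\mu=(t\|U\|_F)^{-2}$ gives $\mathbb P(\|Uw\|\le t\|U\|_F)\le2t$. Hence, with probability at least $1/20$, both $w\in\mathcal A$ and $\|Uw\|\ge\|U\|_F/40$. Since $1-|\cos x|\ge(1-\cos2x)/4$,

$$1-\mathbb E|\cos\langle U,X\rangle|\ge\frac14\mathbb E\Big[\mathbf 1_{w\in\mathcal A}\big(1-e^{-2\|Uw\|^2}\big)\Big]\ge\frac1{80}\big(1-e^{-\|U\|_F^2/800}\big).$$

This gives the second condition with an absolute constant $b$.

Apply Theorem 4 and discard the indices with $w_j\notin\mathcal A$, whose summands vanish. The remaining neurons are linear on $\mathcal K$, so $\widetilde M=\sum_{j\in S}v_jw_j^\top$ has the required properties. ∎

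## B. Proofs of the pruning results

### B.1. Simulation on a narrow cone

**Lemma 1.** *Let $\mathcal K(a,\theta)\subset\mathbb R^q$ be narrow, with $q\le n+1$. Let $p\le n$ and $\gamma\in\{1,2\}$. Let $g:\mathbb R^q\to\mathbb R^p$ be a Gaussian network without biases, of depth $2L$ and width (3). The following holds with probability at least $1-\delta$. For every ReLU network $F:\mathbb R^q\to\mathbb R^p$ without biases, with depth $L$, hidden width $n$ and spectral norms at most $\gamma$, there is a mask with*
$$\|g_S(y)-F(y)\|\le\varepsilon\gamma^L\|y\|\quad\text{for all }y\in\mathcal K(a,\theta).$$

*Proof.* Keep the first $n+1$ neurons of each even hidden layer. Apply Corollary 2 to each odd layer, with accuracy $\eta=\varepsilon/(8\sqrt nL)$ and failure probability $\delta/L$. Use the given cone for the first layer, and $\mathcal K(e_1,1/\sqrt n)\subset\mathbb R^{n+1}$ for the others. These events do not depend on $F$.

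Suppose first that $\gamma=1$, and let $T_l$ be the matrices of $F$. If $L=1$, program $T_1$. Otherwise, program

$$M_1=\begin{pmatrix}5\sqrt n\,a^\top\\T_1\end{pmatrix},\qquad M_l=\begin{pmatrix}1&0\\0&T_l\end{pmatrix}\quad(1<l<L),\qquad M_L=\begin{pmatrix}0&T_L\end{pmatrix}.$$

These matrices, and their doubles, lie in the range allowed by Corollary 2.

By homogeneity we may assume $\|y\|=1$, so that $\langle a,y\rangle\ge1/\sqrt2$. With the exact matrices, the state after $l<L$ pairs of layers would be $(t,h_l)$, where $t=5\sqrt n\langle a,y\rangle$ and $h_l$ is the $l$-th hidden state of $F$. Note that $\|h_l\|\le1$. Let $(\tilde t_l,\tilde h_l)$ be the actual state. We claim that

$$\max\big(|\tilde t_l-t|,\ \|\tilde h_l-h_l\|\big)\le l\varepsilon/L.$$

This is clear for $l=1$. If it holds for $l$, then $\tilde t_l\ge2\sqrt n$ and $\|\tilde h_l\|\le2$. The actual state thus lies in $\mathcal K(e_1,1/\sqrt n)$, and its norm is at most $8\sqrt n$. The next pair of layers acts on it through $\widetilde M_{l+1}$. The exact layer does not increase the displayed error, and the perturbation adds at most $8\sqrt n\,\eta=\varepsilon/L$. This proves the claim, and the same step bounds the output error by $\varepsilon$.

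For $\gamma=2$, form $M_l$ from $T_l/2$ and program $2M_l$. Dividing the $l$-th state by $2^l$ reduces the analysis to the previous case. ∎

*Proof of Theorem 1.* The network is a Gaussian network without biases, evaluated at $y=(\sqrt d,x)$. For $\|x\|\le1$, this point lies in the narrow cone $\mathcal K(e_1,1/\sqrt d)$. Apply Lemma 1 with $\gamma=1$, accuracy $\varepsilon/\sqrt{d+1}$, and first target matrix $(0\ \ T_1)$. ∎

*Proof of Corollary 1.* A channel of a $1\times1$ layer has at most $\kappa(n+1)$ outgoing weights. Corollary 2, with $p\le\kappa(n+1)$, therefore programs the matrices at all offsets together. Use the matrices $M_l$ above, with $T_l^o$ at offset $o$, and with the row that produces $t$ present only at offset $0$.

After division by $\sqrt{d+1}$, each input pixel $y$ satisfies $\|y\|\le1$ and $\langle e_1,y\rangle\ge1/\sqrt2$. These are the only normalizations used in Lemma 1. Its induction applies with a maximum over pixels, because $\sum_o\|T_l^o\|\le1$. A Frobenius error $\eta$ in the stacked matrices now adds at most $8\sqrt{\kappa n}\,\eta$ per step. It suffices to take $\eta=\varepsilon/(8L\sqrt{\kappa n(d+1)})$. ∎

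### B.2. Removing the biases

We use two standard facts.

- **(F1)** A $p\times q$ standard Gaussian matrix with $p\ge q$ satisfies each of $s_{\min}\ge\sqrt p-\sqrt q-t$ and $s_{\max}\le\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
- **(F2)** For a class of sets of VC dimension $V\ge1$ and $m$ independent samples, the expected largest difference between empirical and true probabilities is at most $C\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23).

Let $\mathbf 1\in\mathbb R^{d+1}$ be the all-ones vector, let $Q$ be an isometry from $\mathbb R^d$ onto $\mathbf 1^\perp$, and set

$$\Psi(x)=2\|x\|_1\mathbf 1+Qx.$$

This map has nonnegative coordinates, is $5d$-Lipschitz, and satisfies $Q^\top\Psi(x)=x$.

**Lemma 2.** *With probability at least $1-\delta$, a stack of $\Delta$ Gaussian ReLU layers with the dimensions in Theorem 2 can be pruned so that its last layer keeps $d+1$ neurons, whose output $u(x)$ satisfies $\|u(x)-\Psi(x)\|\le\varepsilon\|x\|$ for all $x$.*

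*Proof.* We first prune $H$ layers so that they map all inputs into a narrow cone, in a way that can be inverted. We then build a network that inverts them, and simulate it with Lemma 1.

Let $m=C_0d$ and $H=\lceil\log_2m\rceil$, where $C_0$ is a large integer. In particular, $m\ge512H$. Fix an absolute constant $\tau\ge10$ so large that

$$\theta_l:=30(6/\tau)^{l-1}\quad\text{satisfies}\quad\theta_l\le\frac{2^{-l}}{512\,l^2}\quad\text{for all }l\ge2.$$

Layer $l\le H$ will keep $m_l=lm$ neurons. Write $W_l$ for its retained matrix, $y_0=x$, and $y_l=\sigma(W_ly_{l-1})$. Call a set $I$ of rows of $W_l$ *large* in the following cases:

- $l=1$, and $I$ is the set of positive coordinates of $W_1x$ for some $x\neq0$;
- $l\ge2$, and $|I|\ge(1-\theta_l^2)m_l$.

We will find unit vectors $a_l$ such that, for all inputs and all large sets $I$,

$$y_l\in\mathcal K(a_l,\theta_l),\qquad\|W_l\|\le3\tau\sqrt{m_l},\qquad s_{\min}\big((W_l)_I\big)\ge\tfrac1{16}\sqrt{m/l}.\tag{8}$$

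**The first layer.** For unit vectors $x,v$, the set $\{w:\langle w,x\rangle>0,\ |\langle w,v\rangle|\ge1\}$ has Gaussian measure $\bar\Phi(1)>0.15$, by symmetry. These sets are Boolean combinations of three halfspaces, so they have VC dimension $O(d)$.

Take $m$ neurons. By (F1) and (F2), with probability at least $1/2$, we have $\|W_1\|\le3\sqrt m$ and each of these sets contains at least $m/10$ rows. This gives $s_{\min}((W_1)_I)^2\ge m/10$ for every large $I$. Taking $v=x$ and using homogeneity also gives $\|y_1\|_1\ge m\|x\|/10$ for all $x$. Thus (8) holds, with $a_1$ the normalized all-ones vector.

**Narrowing the cone.** Let $l\ge2$, and condition on the earlier layers. Select $m_l$ neurons whose weights satisfy $\alpha_i:=\langle w_i,a_{l-1}\rangle\in[\tau,2\tau]$. A batch of $Cm_l$ neurons contains enough of them with probability at least $1/2$. Then $W_l=\alpha a_{l-1}^\top+G$, where, given the selection and $\alpha$, the matrix $G$ is standard Gaussian on $a_{l-1}^\perp$. By (F1), $\|G\|\le3\sqrt{m_l}$ except with probability $e^{-m_l/2}$. This gives the bound on $\|W_l\|$.

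Write $y_{l-1}=ta_{l-1}+r$ with $r\perp a_{l-1}$. Since $t\alpha$ has nonnegative coordinates,

$$\|y_l-t\alpha\|\le\|Gr\|\le3\sqrt{m_l}\,\theta_{l-1}t=\tfrac12\theta_l\tau\sqrt{m_l}\,t\le\tfrac12\theta_l\|t\alpha\|.\tag{9}$$

Hence $y_l\in\mathcal K(a_l,\theta_l)$ with $a_l=\alpha/\|\alpha\|$.

For the last part of (8), it suffices to consider sets $I$ that omit exactly $\lfloor\theta_l^2m_l\rfloor\le m/2$ rows. Their number is at most
$$\exp\big(\theta_l^2m_l\log(e/\theta_l^2)\big)\le e^{2\theta_lm_l}\le e^{m/(256l)}.$$
Let $\Pi$ project $\mathbb R^I$ onto $\alpha_I^\perp$. In orthonormal bases, $\Pi G_I$ is a standard Gaussian matrix of size $(|I|-1)\times(m_{l-1}-1)$. The square roots of these dimensions differ by at least $\frac14\sqrt{m/l}$. By (F1), $s_{\min}(\Pi G_I)\ge\frac18\sqrt{m/l}$ except with probability $e^{-m/(128l)}$. So this holds for all such $I$ except with probability $e^{-m/(256l)}\le e^{-2}$.

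Now let $h=t'a_{l-1}+r'$ be any unit vector, with $r'\perp a_{l-1}$. If $\|r'\|\ge1/2$, then
$$\|(W_l)_Ih\|\ge\|\Pi G_Ir'\|\ge\tfrac1{16}\sqrt{m/l}.$$
Otherwise $|t'|\ge1/2$, and
$$\|(W_l)_Ih\|\ge\tfrac\tau2\sqrt{m_l/2}-\tfrac32\sqrt{m_l}\ge\sqrt{m_l}.$$
This proves (8).

At every layer, a batch succeeds with probability at least $1/4$. Trying $O(\log(H/\delta))$ disjoint batches per layer gives (8) for all $l\le H$, with probability at least $1-\delta/2$. The assumed width is enough for this. Finally, $\theta_H\le1/\sqrt{m_H}$, so the last cone is narrow.

**Inverting one layer.** We use a preconditioned form of the GLMtron iteration (Kakade et al., 2011). Let $P$ be the orthogonal projection onto the range of $W_l$, and define

$$z^0=Py,\qquad z^{j+1}=z^j+P\big(y-\sigma(z^j)\big),\qquad R_l(y)=W_l^+z^J.$$

By (8) and $m\ge512H$, the pseudoinverse satisfies $\|W_l^+\|\le1$.

For $z,z'$ in the range of $W_l$, we have $\sigma(z)-\sigma(z')=\Lambda(z-z')$, where
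$$\Lambda=\int_0^1\operatorname{diag}\big(\mathbf 1_{z'+s(z-z')>0}\big)\,ds.$$
Since $0\preceq\Lambda\preceq I$, the map $z\mapsto z-P\sigma(z)$ is nonexpansive on this range. In particular, $R_l$ is $(J+1)$-Lipschitz everywhere.

Let $x\ne0$ and $y=y_l$. The point $z^*=W_ly_{l-1}$ is fixed by the iteration, so
$$\|z^j-z^*\|\le\|z^0-z^*\|\le\|\sigma(-z^*)\|\le\|z^*\|.$$
We claim that almost every point $z$ of the segment from $z^*$ to $z^j$ has a large set of positive coordinates. For $l=1$, this holds whenever $z\neq0$. For $l\ge2$, we have $z^*=t\alpha+Gr$ with $t>0$, so $\|\sigma(-z^*)\|\le\|Gr\|$. By (9),
$$\|z-t\alpha\|\le2\|Gr\|\le\theta_l\tau\sqrt{m_l}\,t.$$
Every coordinate of $t\alpha$ is at least $\tau t$. Hence $z$ has at most $\theta_l^2m_l$ nonpositive coordinates, which proves the claim.

It now follows from (8) that $P\Lambda P$ has spectrum in $[c/H^2,1]$ on the range of $W_l$. Since $z^{j+1}-z^*=(I-P\Lambda)(z^j-z^*)$ and $\|z^*\|\le(3\tau m)^H\|x\|$, we obtain

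$$\|R_l(y_l)-y_{l-1}\|\le e^{-cJ/H^2}(3\tau m)^H\|x\|.$$

This also holds for $x=0$.

**Simulating the inverse.** Let $F=\Psi\circ R_1\circ\dots\circ R_H$. Telescoping over the layers gives

$$\|F(y_H)-\Psi(x)\|\le5dH(J+1)^H(3\tau m)^He^{-cJ/H^2}\|x\|.$$

Since $H=O(\lambda)$, the right side is at most $\varepsilon\|x\|/2$ for $J=\lceil C\lambda^4\rceil$.

Storing $(\sigma(y),\sigma(-y),\sigma(z),\sigma(-z))$ at each step, and the positive and negative parts of the recovered input at the end, realizes $F$ as a ReLU network without biases. It has width at most $4m_H$ and depth $O(HJ)$. Its matrices have norm $O(1)$, except the last one, which has norm $O(d)$. A matrix $T$ of norm at most $2^j$ can be replaced by $2^{-j}T$ followed by $j$ layers equal to $2I$. This is valid for the last matrix too, because $F\ge0$. We may thus assume that all norms are at most $2$, with a depth $L_0=O(\lambda^5)$ that depends only on $d$ and $\varepsilon$.

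Condition on the first $H$ layers, and apply Lemma 1 to the next $2L_0$. Use the cone $\mathcal K(a_H,\theta_H)$, the gain $\gamma=2$, failure probability $\delta/2$, and accuracy $\frac\varepsilon22^{-L_0}(3\tau m)^{-H}$. The required width is

$$O\big((d^2\lambda^2+\log(L_0/\delta))\lambda^5\big)=O\big(d^2\lambda^7\log(1/\delta)\big).$$

The last preactivation is then within $\varepsilon\|x\|$ of $\Psi(x)$. Since $\Psi(x)\ge0$, the final ReLU does not increase this error. The lemma follows with $\Delta=H+2L_0$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $\varepsilon/2$ and $\delta/2$, and let $a=\mathbf 1/\sqrt{d+1}$. The component of $u(x)$ along $a$ is at least $(2\sqrt{d+1}-\frac14)\|x\|$, and its orthogonal component has norm at most $\frac54\|x\|$. So $u(x)$ lies in the narrow cone $\mathcal K(a,1/\sqrt d)$. Moreover, $\|u(x)\|\le5d\|x\|$.

Every $f\in\mathcal T$ is $1$-Lipschitz, so $\|f(Q^\top u(x))-f(x)\|\le\varepsilon\|x\|/2$. Condition on the first $\Delta$ layers. Apply Lemma 1 to the remaining $2L$ layers and the targets $f\circ Q^\top$, with $\gamma=1$, accuracy $\varepsilon/(10d)$ and failure probability $\delta/2$. The total error is at most $\varepsilon\|x\|$. ∎

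### B.3. The lower bound

*Proof of Theorem 3.* A network with $U$ hidden neurons has $2^U$ masks. It therefore suffices to exhibit many targets at pairwise distance more than $2\varepsilon$.

Let $m=\lfloor(n-2)/2\rfloor\ge n/5$, $R=(L-1)m$ and $\beta=1/(nL)$. Choose vectors $v_1,\dots,v_R\in[0,1]^m$, and consider the inputs $x=(s,1,0,\dots,0)/2$ with $s\in[0,1]$. Each of the $L-1$ hidden layers contains:

- two neurons that copy $x_1$ and $x_2$;
- $m$ of the $R$ features $\sigma\big(\beta(x_1-ix_2/(R+1))\big)$, with each feature used in exactly one layer;
- $m$ accumulators, initially zero.

The next layer copies the accumulators and adds $\beta v_i$ times feature $i$. The last layer outputs the result. Each weight matrix is a coordinate projection plus a matrix of norm at most $\beta(\sqrt{2m}+m)\le1/L$. Dividing every matrix by $1+1/L$ gives a target in $\mathcal T$, with output

$$f_v(s)=\frac{\beta^2}{2(1+1/L)^L}\sum_{i=1}^Rv_i\,\sigma\Big(s-\frac i{R+1}\Big).$$

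The second difference at $i/(R+1)$, with step $1/(R+1)$, isolates $v_i$. Since $R+1\le nL$,

$$\sup_s\|f_v(s)-f_{v'}(s)\|\ge\frac{\beta^2\max_i\|v_i-v_i'\|}{8e(R+1)}\ge\frac{\max_i\|v_i-v_i'\|}{22(nL)^3}.$$

Let the $Rm$ entries of $v$ range over a grid of spacing $50\varepsilon(nL)^3$. The resulting targets are more than $2\varepsilon$ apart, so

$$U\ge(L-1)m^2\log_2\frac1{50\varepsilon(nL)^3}.$$

Since $nL\ge8$ and $\varepsilon\le(nL)^{-6}$, the argument of the logarithm is at least $(nL/\varepsilon)^{1/7}$. ∎

## C. Algorithmic details

Let $\eta=\varepsilon/(20L)$ and $B=C\sqrt n\log(n/\eta)$. Keep the first $n$ neurons of each even hidden layer. In hidden layer $2l-1$, let $w_j$ and $v_j$ be the incoming and outgoing weights of neuron $j$, restricted to the retained neurons. Keep this neuron, independently of the others, with probability

$$\operatorname{proj}_{[0,1]}\Big(\frac12+\frac{\zeta_j}{2B}\Big),\qquad\zeta_j=v_j^\top T_lw_j.$$

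These probabilities are one projected gradient step, from the point $(\frac12,\dots,\frac12)$, for the objective $\xi\mapsto-\langle T_l,\sum_j\xi_jv_jw_j^\top\rangle$. Computing them takes $O(LNn^2)$ operations.

The analysis uses the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For independent signs $s_j$, $1$-Lipschitz functions $\phi_j$ vanishing at $0$, and $t$ ranging over a bounded set,
$$\mathbb E\sup_t\Big(\sum_js_j\phi_j(t_j)\Big)^2\le4\,\mathbb E\sup_t\Big(\sum_js_jt_j\Big)^2.$$

*Proof of Proposition 1.* Let $\xi_j\in\{0,1\}$ be the sampled gates, and define

$$G_l(h)=\frac{4B}N\sum_j\xi_jv_j\,\sigma(\langle w_j,h\rangle),\qquad\eta_l=\sup_{\|h\|\le1}\|G_l(h)-T_lh\|.$$

We have $\mathbb Ev=0$, $\mathbb Evv^\top=I$ and $\mathbb E[w\,\sigma(\langle w,h\rangle)]=h/2$. Without the projection, the mean of $G_l(h)$ would therefore be $T_lh$. By Cauchy–Schwarz, for $\|h\|\le1$ the projection changes this mean by at most $2(\mathbb E\,\zeta^2\mathbf 1_{|\zeta|>B})^{1/2}$. The computation in (7) gives $\mathbb E\,e^{\pm\zeta/(2\sqrt n)}\le2$, so this change is at most $\eta/2$.

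For each output coordinate $i$, conditioning on the weights and gates and applying the contraction inequality gives

$$\mathbb E\sup_{\|h\|\le1}\Big(\sum_js_j\xi_jv_{ji}\,\sigma(\langle w_j,h\rangle)\Big)^2\le4Nn.$$

Symmetrizing and summing over the $n$ coordinates,

$$\mathbb E\sup_{\|h\|\le1}\|G_l(h)-\mathbb EG_l(h)\|\le\frac{16Bn}{\sqrt N}\le\frac\eta2.$$

Thus $\mathbb E\eta_l\le\eta$, and $\sum_l\eta_l\le\varepsilon/2$ with probability at least $9/10$.

Set $\Gamma=(4B/N)^L$. By homogeneity, $\Gamma g_S=G_L\circ\sigma\circ\dots\circ\sigma\circ G_1$. The error $e_l$ after $l$ pairs of layers satisfies $e_l\le e_{l-1}+\eta_l(\|x\|+e_{l-1})$, with $e_0=0$. Hence

$$\|\Gamma g_S(x)-f(x)\|\le\Big(\prod_l(1+\eta_l)-1\Big)\|x\|\le\varepsilon\|x\|.\qquad∎$$
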